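\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\pf}{\noindent{\bf Proof.} }
\newcommand{\step}[1]{\medskip\noindent{\bf #1.}}
\newcommand{\eop}{\hfill$\Box$\medskip}

\begin{document}
\title{\bf Spontaneous Stratification of Identical Plant Stems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether identical plant stems, competing for sunlight, must grow to the same height. In the model of Bressan, Galtung, Reigstad and Ridder with fixed length and thickness, we let each stem choose its own shape. We prove that there is exactly one equilibrium, for all values of the parameters, and that it maximizes a concave functional of log-likelihood type. If the angle $\theta_0$ between the light rays and the vertical satisfies $\sin\theta_0\ge 1/e$, all stems have the same shape at every density. Otherwise, above an explicit critical density, they split into a canopy of equal stems and an understory whose heights fill an interval. The foliage is then exactly $e$ times denser at the top than at the ground, and the fraction of stems in the canopy tends to $e\sin\theta_0$ at high density. For sparse vegetation and nearly vertical light, the limiting equilibrium is computed explicitly.
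\end{abstract}

\section{Introduction}

Variational models for the shape of a plant gathering sunlight were introduced in \cite{BS} and developed in \cite{BG,BPS,BVZ}. A competitive version, where each plant is a single stem shaded by all the others, was studied in \cite{BGRR}. In the first model of that paper the stems have a given length $\ell$ and thickness $\kappa$, and grow with density $\rho$. An equilibrium is a shape which is optimal when all other stems adopt it. The authors show that there is at most one such shape, and that it exists if $\rho\kappa$ is small.

That all stems have the same shape is part of this definition. In the present paper we ask whether it is a consequence of the competition. We allow an arbitrary probability distribution of shapes, and require almost every stem to be optimal in the shade of the whole population. No restriction is placed on the density.

The answer depends on the angle $\theta_0$ between the light rays and the vertical. The equilibrium is always unique. It consists of a single shape precisely when the candidate shape of \cite{BGRR} satisfies
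\begin{equation}\label{intro}
\frac{\sin(\hbox{inclination at the root})}{\sin(\hbox{inclination at the tip})}~\le~e .
\end{equation}
This holds at every density if $\theta_0\ge\arcsin(1/e)\approx 21.6^\circ$. For a higher sun it fails beyond a critical density. An equilibrium in the sense of \cite{BGRR} then does not exist, and a continuum of shorter stems appears.

The idea that competition for light can sustain different heights with equal payoffs is due to Iwasa, Cohen and Le\'on \cite{ICL}. In their tree-height game a crown of given shape is raised at a cost, and a polymorphic equilibrium appears when the crown is thin. A game of leaf angles was studied in \cite{HH}, and \cite{FW} surveys the biological literature. In our setting height has no direct cost, and the strategy is an entire curve. Variational methods for games with a continuum of players are known when the payoff is the first variation of a functional \cite{BC}. The principle found here is of a different kind: the first variation of our functional is the \emph{length} of an extremal curve. Its maximizer coincides with the equilibrium because of a concavity property, which rules out gaps in the set of heights.

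Section~2 describes the model. In Section~3 we characterize the optimal stems for a given light intensity. Section~4 studies an auxiliary concave problem and contains the key estimate. Existence and uniqueness of the equilibrium are proved in Section~5 (Theorem~\ref{t:main}). In Section~6 we derive the threshold (\ref{intro}) and describe the equilibrium beyond it (Theorems~\ref{t:thr} and~\ref{t:str}). Section~7 treats sparse vegetation under a nearly vertical sun. In this limit the equilibrium is explicit, and exactly half of the leaves lie above the tip of the shortest stem (Theorem~\ref{t:zen}). Some open questions are collected in the last section.

\section{A competition model with many shapes}

Fix $\theta_0\in\,]0,\pi/2[$ and $\ell,\kappa,\rho>0$. As in problem (OP1) of \cite{BGRR}, a stem is a plane curve of length $\ell$, starting from the ground, whose tangent makes an angle $\theta\in[\theta_0,\pi/2]$ with the horizontal. We identify a stem $\gamma$ with its height $y_\gamma(s)$ as a function of arc length. The set of stems is thus the compact set $\Gamma\subset C([0,\ell])$ of Lipschitz functions with $y(0)=0$ and $\sin\theta_0\le\dot y\le 1$.

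Call $h=h(\gamma)=y_\gamma(\ell)$ the height of the tip. Regarding $\theta$ as a function of $y\in[0,h]$, the length constraint and the captured sunlight are
\begin{equation}\label{pay}
\int_0^h\frac{dy}{\sin\theta(y)}=\ell,\qquad\qquad
\mathcal S(\gamma)=\int_0^h I(y)\,\frac{G(\theta(y))}{\sin\theta(y)}\,dy .
\end{equation}
Here $I(y)$ is the light intensity at height $y$, and
\[
G(\theta)\doteq\Big(1-\exp\Big\{\frac{-\kappa}{\cos(\theta-\theta_0)}\Big\}\Big)\cos(\theta-\theta_0),
\qquad G_0\doteq G(\theta_0)=1-e^{-\kappa}.
\]

A population is a Borel probability measure $\nu$ on $\Gamma$. It produces the \emph{optical depth} and the light intensity
\begin{equation}\label{tau}
\tau(y)\doteq\rho\kappa\int_\Gamma \operatorname{meas}\{s\,;\ y_\gamma(s)>y\}\,d\nu(\gamma),\qquad\qquad I(y)=e^{-\tau(y)} .
\end{equation}
The function $\tau$ is Lipschitz and non-increasing, and $-\tau'(y)$ is the density of foliage at height $y$. For every population, the depth of the ground is
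\[
T\doteq\tau(0)=\rho\kappa\ell .
\]

\begin{definition}\label{d:eq}
A population $\nu$ is a {\bf competitive equilibrium} if $\nu$-a.e.~stem maximizes $\mathcal S$ over $\Gamma$, for the light intensity (\ref{tau}). It is {\bf uniform} if $\nu$ is a Dirac mass, and {\bf stratified} otherwise.
\end{definition}

This is the usual notion of equilibrium distribution for a continuum of players \cite{MC}. The uniform equilibria are exactly those of Definition~4.1 in \cite{BGRR}.

\section{Optimal stems for a given light intensity}

\subsection{The angle as a function of depth.}

The necessary conditions in \cite{BGRR} involve the function $H(\theta)\doteq G(\theta)-G'(\theta)\tan\theta$. As observed there, and as follows from (\ref{H}) and (\ref{H'}) below, $H$ increases from $G_0$ to $+\infty$ on $[\theta_0,\pi/2[$, with $H'>0$. We can thus define smooth functions of $r\ge0$ by
\begin{equation}\label{Theta}
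H(\Theta(r))=G_0\,e^{r},\qquad \sigma(r)\doteq\sin\Theta(r),\qquad K(r)\doteq\frac1{\sigma(r)} .
\end{equation}
We write $K_0\doteq K(0)=1/\sin\theta_0$. Our analysis rests on the concavity of $\sigma$.

\begin{lemma}\label{l:K}
One has $\sigma'>0$ and $\sigma''<0$. Consequently
\begin{equation}\label{Kprop}
K'<0,\qquad KK''>2(K')^2,\qquad \lambda\doteq-K'/K\ \hbox{ is strictly decreasing}.
\end{equation}
Moreover,
\begin{equation}\label{Kbd}
1<K(r)\le(1-e^{-r})^{-1/2},\qquad\qquad\int_0^\infty (K(r)-1)\,dr\le\ln4 .
\end{equation}
\end{lemma}

\pf {\bf 1.} For $\theta\in[\theta_0,\pi/2[$ set
\[
\phi=\theta-\theta_0,\qquad v=\frac{\kappa}{\cos\phi},\qquad Q(v)=e^v-1-v,\qquad A=e^{-v}Q(v).
\]
Then $dv/d\theta=v\tan\phi$ and $dA/dv=ve^{-v}$, while $G=A\cos\phi+\kappa e^{-v}$ and $G'=-A\sin\phi$. Using $\cos\phi+\sin\phi\tan\theta=\cos\theta_0/\cos\theta$, we find
\begin{align}
H&=\kappa e^{-v}+A\,\frac{\cos\theta_0}{\cos\theta},\label{H}\\
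H'&=\tan\theta\,\Big(v^2e^{-v}\,\frac{\sin^2\phi}{\cos\phi}+A\,\frac{\cos\theta_0}{\cos\theta}\Big).\label{H'}
\end{align}
Therefore
\begin{equation}\label{drds}
\frac{dr}{d\sigma}=\frac{H'}{H\cos\theta}=\sin\theta\cdot\frac{N}{1+B},
\end{equation}
where, with $\chi(v)\doteq v^3/Q(v)$,
\[
B=\frac{\kappa\cos\theta}{Q(v)\cos\theta_0},\qquad
N=\frac1{\cos^2\theta}+\chi(v)Z,\qquad
Z=\frac{\sin^2\phi}{\kappa\cos\theta\cos\theta_0}.
\]
The function $B$ decreases with $\theta$. To prove $\sigma''<0$ it thus suffices to show that $dN/d\theta\ge0$.

\step2 We claim that $\chi'\ge-2$. The function $q=Q(v)/v^2$ satisfies $q\ge\frac12+\frac v6+\frac{v^2}{24}$. Since $Q'=Q+v$, we obtain
\[
q\,(\chi'+2)=3-v-\frac1q+2q~\ge~2-\frac{2v}3+\frac{v^2}{12}=\frac{(v-4)^2+8}{12}>0 .
\]
Next, $Z$ increases with $\theta$, and $vZ\le1/\cos^2\theta$ because $\cos\phi\cos\theta_0\ge\cos\theta$. Hence
\[
\frac{dN}{d\theta}~\ge~\frac{2\tan\theta}{\cos^2\theta}-2vZ\tan\phi~\ge~\frac{2(\tan\theta-\tan\phi)}{\cos^2\theta}>0 .
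\]
Now (\ref{Kprop}) follows from $KK''-2(K')^2=-\sigma''/\sigma^3$ and $\lambda=\sigma'/\sigma$.

\step3 By (\ref{H}) and the inequalities $\kappa\le v$, $G\le G_0$,
\[
H\le\frac{ve^{-v}+A}{\cos\theta}=\frac{G}{\cos\phi\,\cos\theta}\le\frac{G_0}{\cos^2\theta}.
\]
Thus $\cos^2\Theta(r)\le e^{-r}$, which gives the pointwise bound in (\ref{Kbd}). The substitution $u=(1-e^{-r})^{1/2}$ bounds the integral by $\int_0^1\frac{2\,du}{1+u}=\ln 4$. \eop

\subsection{Necessary and sufficient conditions for optimality.}

Let $I=e^{-\tau}$, where $\tau:\R_+\to\R_+$ is Lipschitz and non-increasing. For each $h>0$, call $\gamma_h$ the extremal curve of height $h$, defined by
\[
\theta(y)=\Theta\big(\tau(y)-\tau(h)\big),\qquad y\in[0,h].
\]
These are the curves singled out in Section~3.2 of \cite{BGRR}. The length of $\gamma_h$ is
\[
L(h)\doteq\int_0^hK\big(\tau(y)-\tau(h)\big)\,dy .
\]
The equation $L(h)=\ell$ may have many solutions, and we need to compare their payoffs.

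\begin{lemma}\label{l:opt}
A stem of height $h$ is optimal if and only if it coincides with $\gamma_h$ (so that $L(h)=\ell$) and $h$ is a point of global maximum of
\begin{equation}\label{W}
W(h)\doteq I(0)\,\ell+\int_0^hI'(y)\,\big(\ell-L(y)\big)\,dy .
\end{equation}
\end{lemma}

\pf {\bf 1.} For $r\ge0$ consider
\[
p(r,\theta)\doteq\frac{1-e^{-r}G(\theta)/G_0}{\sin\theta},\qquad\qquad
\frac{\partial p}{\partial\theta}=\frac{\cos\theta}{\sin^2\theta}\Big(\frac{e^{-r}H(\theta)}{G_0}-1\Big).
\]
Its minimum $P(r)$ over $[\theta_0,\pi/2]$ is attained only at $\theta=\Theta(r)$. One has $P(0)=0$ and $P'=\partial_rp(r,\Theta(r))=K-P$. By (\ref{pay}), every stem of height $h$ satisfies
\begin{equation}\label{ub}
\frac{\mathcal S(\gamma)}{G_0}=I(h)\Big[\ell-\int_0^hp\big(\tau(y)-\tau(h),\theta(y)\big)dy\Big]
\le I(h)\Big[\ell-\int_0^hP\big(\tau(y)-\tau(h)\big)dy\Big],
\end{equation}
with equality if and only if $\gamma=\gamma_h$. The right hand side is locally Lipschitz in $h$. Since $P(0)=0$ and $P+P'=K$, its derivative is $I'(h)(\ell-L(h))$ a.e. Hence it equals $W(h)$.

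\step2 The function $L$ is continuous, with $L(0)=0$ and $L(h)\ge h$. The set $\{L=\ell\}$ is thus compact and nonempty. Starting from any $h$, move to the right if $L(h)<\ell$ and to the left if $L(h)>\ell$, until this set is reached. By (\ref{W}), $W$ does not decrease along the way. Hence $W$ attains its global maximum at a point where $\gamma_h\in\Gamma$. This shows that $\max\mathcal S=G_0\max W$, and the lemma follows from (\ref{ub}). \eop

\section{An auxiliary maximization problem}

Let $\mathcal P$ be the set of probability measures on $[0,T]$. We think of $m\in\mathcal P$ as the distribution of the optical depths of the tips. For $t\in[0,T]$ define $M(t)\doteq m([0,t])$ and
\begin{equation}\label{DL}
D(t)\doteq\int_{[0,t]}K(t-s)\,dm(s),\qquad f(t)\doteq\frac1{D(t)},\qquad
\Lambda(t)\doteq\int_t^TK(r-t)f(r)\,dr,
\end{equation}
with $1/0=+\infty$. We write $D_m,\Lambda_m$ when the measure needs to be specified. At an equilibrium, $\rho\kappa D(t)$ will be the density of foliage at depth $t$, and $\Lambda(t)/(\rho\kappa)$ the length of the extremal ending at that depth.

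\begin{itemize}
\item[{\bf (MP)}] {\it Among all $m\in\mathcal P$, maximize} $\displaystyle\quad J(m)\doteq\int_0^T\ln D_m(t)\,dt$.
\end{itemize}

By Fubini's theorem,
\begin{equation}\label{Volt}
D(t)=K_0M(t)+\int_0^tK'(t-s)M(s)\,ds .
\end{equation}
The last integral is Lipschitz in $t$, with derivative $\int_{[0,t]}K'(t-s)\,dm(s)$ a.e. In particular $D$ is right continuous, and jumps by $K_0\,m(\{t\})$ at $t$. By uniqueness for Volterra equations, $D$ determines $m$.

Call $m$ \emph{admissible} if $f\in{\bf L}^1([0,T])$. In this case $0\in\supp m$, and $D(t)>0$ for $t>0$. Moreover $\Lambda$ is absolutely continuous on $[0,T]$, with $\Lambda(T)=0$, and for $0<t<T$ its right derivative is
\begin{equation}\label{L'}
\Lambda'(t+)=V(t)-K_0f(t),\qquad\qquad V(t)\doteq-\int_t^TK'(r-t)f(r)\,dr .
\end{equation}
The function $V$ is continuous on $[0,T]$ and positive on $[0,T[$.

\subsection{A concavity estimate.}

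\begin{lemma}\label{l:conc}
Let $m$ be admissible, and assume that it has a continuous density $\mu$ on an open interval $U\subset\,]0,T[$. Then $\Lambda\in C^2(U)$ and
\begin{equation}\label{key}
\Lambda''(t)~\le~K_0^2f(t)^2\mu(t)+K'(T-t)f(t),\qquad t\in U.
\end{equation}
In particular, $\Lambda$ is strictly concave on every open interval which carries no mass.
\end{lemma}

\pf {\bf 1.} Fix $t\in U$. Discarding the tips which lie deeper than $t$, define
\[
\widetilde D(r)\doteq\int_{[0,t]}K(r-s)\,dm(s)\le D(r),\qquad r\in[t,T].
\]
By (\ref{Kprop}) and the Cauchy--Schwarz inequality,
\begin{equation}\label{CS}
2\widetilde D'(r)^2\le\Big(\int_{[0,t]}\sqrt{K(r-s)K''(r-s)}\,dm(s)\Big)^2\le\widetilde D(r)\widetilde D''(r).
\end{equation}
This says that $1/\widetilde D$ is concave. Its value at $t$ is $f(t)$, and its slope there is $a\doteq-f(t)^2\widetilde D'(t)>0$. Therefore
\begin{equation}\label{tang}
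f(r)\le f(t)+a\,(r-t),\qquad r\in[t,T].
\end{equation}

\step2 By (\ref{Volt}), $f\in C^1(U)$ and $f'(t)=a-K_0f(t)^2\mu(t)$. Set $R=T-t$. Differentiating (\ref{L'}) we obtain
\[
\Lambda''(t)=K_0^2f(t)^2\mu(t)-K_0a+K'(0)f(t)+\int_0^RK''(s)f(t+s)\,ds .
\]
Since $K''>0$, by (\ref{tang}) the last integral is at most
\[
f(t)\big(K'(R)-K'(0)\big)+a\big(RK'(R)-K(R)+K_0\big).
\]
As $a\,(RK'(R)-K(R))<0$, this yields (\ref{key}). \eop

\subsection{The maximizer.}

Problem (MP) has the form of a maximum likelihood problem for a mixture. The optimality condition (\ref{KT}) below is the classical one in that theory \cite{Li,VL}, and we include its short proof. The description of the support is special to our kernel.

\begin{lemma}\label{l:max}
Problem {\bf (MP)} has a unique solution $m^*$. It is the only measure in $\mathcal P$ such that
\begin{equation}\label{KT}
\Lambda(t)\le T\qquad\hbox{for all } t\in[0,T].
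\end{equation}
Its support is an interval $[0,b]$, with $0\le b<T$. One has $\Lambda=T$ on $[0,b]$, while $\Lambda$ is strictly decreasing on $[b,T]$.
\end{lemma}

\pf {\bf 1.} If $m_n\rightharpoonup m$, then $D_{m_n}(t)\to D_m(t)$ unless $t$ is an atom of $m$. Since $D\le K_0$, Fatou's lemma shows that $J$ is upper semicontinuous on the compact set $\mathcal P$. Hence a maximizer $m$ exists. From $J(m)\ge J(\delta_0)>0$ it follows that $D_m>0$ a.e. For $t\in[0,T]$ and $0<\varepsilon\le1/2$,
\[
0\ge\frac{J((1-\varepsilon)m+\varepsilon\delta_t)-J(m)}{\varepsilon}
=\int_0^T\frac1\varepsilon\ln\Big(1+\varepsilon\Big(\frac{D_{\delta_t}}{D_m}-1\Big)\Big)dr .
\]
The integrand is at least $-2\ln2$, and increases as $\varepsilon\downarrow0$. By monotone convergence the integral tends to $\Lambda_m(t)-T$. This proves (\ref{KT}).

\step2 Let $m$ and $m'$ both satisfy (\ref{KT}). They are admissible, because $K\ge1$ and $\Lambda(0)<\infty$. Moreover
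\begin{equation}\label{uniq}
\int_0^T\Big(\frac{D_{m'}}{D_m}+\frac{D_m}{D_{m'}}\Big)dr=\int\Lambda_m\,dm'+\int\Lambda_{m'}\,dm\le2T .
\end{equation}
This forces $D_m=D_{m'}$ a.e., hence $m=m'$.

\step3 Since $\int\Lambda\,dm^*=\int_0^TDf\,dr=T$ and $\Lambda$ is continuous, (\ref{KT}) gives $\Lambda=T$ on $\supp m^*$. This support contains $0$, and does not contain $T$. If it had a gap $]t_1,t_2[$ with both endpoints in the support, Lemma~\ref{l:conc} would give $\Lambda>T$ inside the gap. Thus $\supp m^*=[0,b]$. On $[b,T]$ the function $\Lambda$ is strictly concave, with its maximum at $b$. Hence it is strictly decreasing. \eop

\section{Existence and uniqueness of the equilibrium}

\begin{theorem}\label{t:main}
For every $\theta_0\in\,]0,\pi/2[$ and all $\ell,\kappa,\rho>0$ there is exactly one competitive equilibrium. It is obtained from the solution $m^*$ of {\bf (MP)} as follows. Set
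\begin{equation}\label{Y}
Y(t)\doteq\frac1{\rho\kappa}\int_t^T\frac{dr}{D_{m^*}(r)} .
\end{equation}
The optical depth $\tau$ is the inverse function of $Y$, extended by zero for $y\ge Y(0)$. The population $\nu$ is the image of $m^*$ under the map $t\mapsto\gamma_{Y(t)}$.
\end{theorem}

\pf {\bf 1.} We first check that this construction gives an equilibrium. Since $D\le K_0$, the function $\tau$ is Lipschitz. The substitution $y=Y(r)$ yields
\begin{equation}\label{LL}
L(Y(t))=\frac{\Lambda(t)}{\rho\kappa}.
\end{equation}
For $t\in[0,b]$ the curve $\gamma_{Y(t)}$ thus has length $\ell$, and it depends continuously on $t$. The optical depth (\ref{tau}) produced by $\nu$ at the height $Y(s)$ is
\[
\int_{[0,s]}\int_t^sK(r-t)f(r)\,dr\,dm^*(t)=\int_0^sD(r)f(r)\,dr=s,
\]
in agreement with our definition of $\tau$. By Lemma~\ref{l:max}, $L<\ell$ on $[0,Y(b)[$ and $L=\ell$ on $[Y(b),Y(0)]$. Above $Y(0)$ one has $I'=0$. Every point of $[Y(b),Y(0)]$ is therefore a global maximum of $W$. By Lemma~\ref{l:opt}, $\nu$ is an equilibrium.

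\step2 Conversely, let $\nu$ be any equilibrium, with optical depth $\tau$. Call $h^+$ the $\nu$-essential supremum of $h(\gamma)$. For $0\le y_1<y_2<h^+$,
\[
\tau(y_1)-\tau(y_2)\ge\rho\kappa\,(y_2-y_1)\,\nu\{h>y_2\}>0 .
\]
Hence $\tau$ is a decreasing homeomorphism of $[0,h^+]$ onto $[0,T]$. Call $Y$ its inverse, and let $m$ be the distribution of $\tau(h(\gamma))$. Then $0\in\supp m$.

By Lemma~\ref{l:opt}, $\nu$-a.e.~stem is an extremal, so that $\nu$ is the image of $m$ under $t\mapsto\gamma_{Y(t)}$. Inserting this in (\ref{tau}) we obtain
\[
\tau(y)=\rho\kappa\int_y^{h^+}D_m(\tau(z))\,dz,\qquad y\in[0,h^+].
\]
Changing variables through the monotone Lipschitz map $\tau$, we see that $m$ is admissible and that (\ref{Y}) and (\ref{LL}) hold with $m$ in place of $m^*$. It remains to prove that $m=m^*$.

\step3 By Lemma~\ref{l:opt} and continuity, for every $t\in\supp m$ the height $Y(t)$ maximizes $W$, and $\Lambda(t)=T$. This applies in particular to $t=0$. By (\ref{W}) and (\ref{LL}), the function
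\[
w(t)\doteq\rho\kappa\,\big[W(h^+)-W(Y(t))\big]=\int_0^te^{-s}\big(T-\Lambda(s)\big)\,ds
\]
is thus nonnegative on $[0,T]$ and vanishes on $\supp m$.

Assume that $\Lambda(t)>T$ for some $t$. Then $t\notin\supp m$. Let $t_1$ be the largest point of the support to the left of $t$. By Lemma~\ref{l:conc}, $\Lambda$ is concave on $[t_1,t]$. Since $\Lambda(t_1)=T$, it follows that $\Lambda>T$ on $]t_1,t]$. This gives $w(t)<w(t_1)=0$, a contradiction. Hence $m$ satisfies (\ref{KT}), and $m=m^*$ by Lemma~\ref{l:max}. \eop

\section{Canopy and understory}

From now on $m=m^*$. The heights of the tips fill the interval $[h^-,h^+]\doteq[Y(b),Y(0)]$, and the equilibrium is uniform if and only if $b=0$.

\subsection{The critical density.}

\begin{theorem}\label{t:thr}
The equilibrium is uniform if and only if $\sin\Theta(T)\le e\sin\theta_0$. Equivalently, $\rho\kappa\ell\le T_c$, where
\begin{equation}\label{Tc}
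T_c\doteq\begin{cases}+\infty&\hbox{if }\ \sin\theta_0\ge1/e,\\[2mm]
\displaystyle\ln\frac{H\big(\arcsin(e\sin\theta_0)\big)}{1-e^{-\kappa}}\quad&\hbox{if }\ \sin\theta_0<1/e.\end{cases}
\end{equation}
\end{theorem}

\pf We must decide when $\delta_0$ satisfies (\ref{KT}). For this measure $f=1/K$ and $\Lambda(0)=T$. By Lemma~\ref{l:conc}, $\Lambda$ is concave on $[0,T]$. Hence (\ref{KT}) holds if and only if $\Lambda'(0+)\le0$. By (\ref{L'}),
\[
\Lambda'(0+)=-\int_0^T\frac{K'(r)}{K(r)}\,dr-1=\ln\frac{\sin\Theta(T)}{\sin\theta_0}-1 .
\]
\eop

The stem corresponding to $\delta_0$ has inclination $\Theta(T)$ at the root and $\theta_0$ at the tip, so this is the criterion (\ref{intro}). It gives the exact range of validity of the existence result in \cite[Theorem~4.2]{BGRR}. The threshold can be quite low. For $\kappa=1$ and $\theta_0=10^\circ$ one finds $T_c\approx0.05$, so that stratification begins while about $95\%$ of the light still reaches the ground.

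\subsection{Structure of the stratified equilibrium.}

\begin{theorem}\label{t:str}
Assume $T=\rho\kappa\ell>T_c$. Then the following holds.
\begin{itemize}
\item[(i)] A fraction $m_0\in\,]0,1[$ of the stems, the \emph{canopy}, has the maximal height $h^+$. The heights of the other stems have a continuous, strictly positive density on $[h^-,h^+]$.
\item[(ii)] The density of foliage $-\tau'$ is continuous and strictly increasing on $[0,h^+]$, and
\begin{equation}\label{elaw}
\tau'(h^+-)=e\cdot\tau'(0).
\end{equation}
\item[(iii)] Every tip receives more than $1/11$ of the full sunlight, and $h^+-h^-<1/(\rho\kappa)$.
\item[(iv)] One has $m_0>e\sin\theta_0$. If $T>\ln11$, then
\[
m_0\le\frac{e\sin\theta_0}{\sqrt{1-11e^{-T}}}.
\]
In particular, $m_0\to e\sin\theta_0$ as $\rho\to\infty$.
\end{itemize}
\end{theorem}

\pf {\bf 1.} Here $b>0$ and $\Lambda$ is constant on $[0,b]$. By (\ref{L'}),
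\begin{equation}\label{fV}
K_0f(t)=V(t)
\end{equation}
for $0<t<b$. Hence $D$ has no jumps in $]0,b[$. Moreover $D(0)=D(0+)=K_0/V(0)>0$, so that
\[
m_0\doteq m(\{0\})=D(0)/K_0>0 .
\]
Since $\Lambda'(b+)\le0$, we have $K_0f(b)\ge V(b)=K_0f(b-)$. But $D$ can only jump upward. Thus $m$ has no atom at $b$, the functions $f$ and $M$ are continuous on $[0,T]$, and (\ref{fV}) holds on $[0,b]$.

It follows that $V$ is $C^1$, hence $f\in C^1([0,b])$. By (\ref{Volt}), also $M\in C^1([0,b])$. Lemma~\ref{l:conc}, with $\Lambda''=0$, shows that the density $\mu=M'$ satisfies
\[
\mu(t)\ge\frac{|K'(T-t)|}{K_0^2f(t)}>0,\qquad t\in[0,b].
\]
Since $Y$ is a $C^1$ diffeomorphism, this proves (i).

\step2 The function $D$ is Lipschitz, with $D'(r)=K_0\mu(r)+\int_{[0,r]}K'(r-t)\,dm(t)$ a.e., where $\mu=0$ on $]b,T]$. By Fubini's theorem and (\ref{fV}),
\[
\ln\frac{D(T)}{D(0)}=\int_0^TfD'\,dr=K_0\int_{]0,b]}f\,dm-\int_{[0,b]}V\,dm=-K_0f(0)\,m_0=-1 .
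\]
Since $-\tau'(y)=\rho\kappa D(\tau(y))$, this is (\ref{elaw}).

\step3 We show that $f$ is strictly increasing, by a standard argument for Volterra equations with log-convex kernels (see \cite{GLS}). On $]b,T]$ one has $f'>0$, because $K'<0$. Integrating by parts in (\ref{fV}) we get
\begin{equation}\label{ibp}
\int_t^TK(r-t)f'(r)\,dr=K(T-t)f(T),\qquad t\in[0,b].
\end{equation}
Divide by $K(T-t)$ and differentiate. With $\lambda$ as in (\ref{Kprop}), the result is
\[
K_0f'(t)=\int_t^TK(r-t)\big[\lambda(r-t)-\lambda(T-t)\big]f'(r)\,dr,\qquad t\in[0,b],
\]
where $f'(b)$ is the left derivative. The bracket is positive for $r<T$. If $f'(t)\le0$ for some $t\in[0,b]$, at the largest such $t$ the right hand side would be positive, a contradiction. This completes the proof of (ii).

\step4 Subtracting $\int_t^Tf'=f(T)-f(t)$ from (\ref{ibp}), and recalling that $K>1$, we find
\[
f(t)\le\int_t^T\big(K(r-t)-1\big)f'(r)\,dr,\qquad t\in[0,b].
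\]
We integrate over $[0,b]$. By (\ref{Kbd}),
\[
\rho\kappa\,(h^+-h^-)=\int_0^bf(t)\,dt\le\big(f(T)-f(0)\big)\ln4 .
\]
Here $f(T)=ef(0)$, and $f(T)<1$. The right hand side is thus less than $(1-e^{-1})\ln4<1$. Since $f\ge f(0)$, we also obtain $b\le(e-1)\ln4<\ln11$. The light intensity at the lowest tip is $e^{-b}$, so (iii) follows.

Finally, $m_0=D(0)/K_0=e\sin\theta_0\cdot D(T)$ and $1<D(T)\le K(T-b)$. Together with (\ref{Kbd}), this yields (iv). \eop

\section{Nearly vertical light}

By Theorem~\ref{t:str}, the tips in a very dense stand lie in a thin layer. We now examine the opposite regime, where the vegetation is sparse and the sun is close to the zenith. The stems are then nearly horizontal, and their heights differ by a factor which stays away from $1$. Define the continuous function
\begin{equation}\label{E}
E(\xi)\doteq\exp\Big\{\frac\xi\pi\int_0^\infty\ln\Big(\frac2\pi\arctan\frac1\omega\Big)\frac{d\omega}{\xi^2+\omega^2}\Big\},\qquad 0<|\xi|\le1,\qquad E(0)\doteq1 .
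\end{equation}

\begin{theorem}\label{t:zen}
Fix $\kappa>0$ and set $\beta=1-\kappa/(e^\kappa-1)$. As $\theta_0\to0$ one has $T_c\sim\frac\beta2(e^2-1)\,\theta_0^2$. If in addition $T\to0$ and $T/\theta_0^2\to\infty$, then
\begin{equation}\label{lim1}
m_0\to0,\qquad\qquad \frac bT\to\frac12,\qquad\qquad
\frac{h^-}{h^+}\to\frac{\int_0^1E(\xi)^{-1}d\xi}{\int_{-1}^1E(\xi)^{-1}d\xi},
\end{equation}
and for every $x\in\,]0,1[$
\begin{equation}\label{lim2}
\frac{D(Tx)}{K(T)}\to\sqrt\pi\,E(2x-1),\qquad\qquad M(Tx)\to\frac1{\sqrt\pi}\int_0^x\frac{E(2z-1)}{\sqrt{x-z}}\,dz .
\end{equation}
\end{theorem}

Notice that $b/T$ is the fraction of all leaves which lie above the tip of the shortest stem.
\medskip

\pf {\bf 1.} In (\ref{drds}) one has $N\ge1$ and $1+B\le1+\kappa/Q(\kappa)=1/\beta$. Both inequalities become equalities in the limit $\theta\to0$, uniformly for $\theta_0\le\theta$. Hence $(\sigma^2)'\le2/\beta$, and $(\sigma^2)'\to2/\beta$ as $\Theta\to0$. Since $\sigma(T_c)=e\sin\theta_0$, the asymptotics of $T_c$ follow.

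Now take a sequence of parameters as in the statement, indexed by $n$. Eventually $T>T_c$. Moreover $\Theta(T)\to0$, and $\sigma(r)^2=\sin^2\theta_0+\frac2\beta r\,(1+o(1))$ uniformly on $[0,T]$. For $0<x\le1$ and $n$ large this implies
\[
K_n(x)\doteq\frac{K(Tx)}{K(T)}\to k(x)\doteq x^{-1/2},\qquad\qquad 1\le K_n\le2k .
\]
In particular $K_n\to k$ in ${\bf L}^1([0,1])$.

\step2 Let $m_n$ be the image of $m$ under $t\mapsto t/T$. Denoting by $*$ the convolution on the half line, set
\[
D_n(x)\doteq\frac{D(Tx)}{K(T)}=(K_n*m_n)(x),\qquad f_n\doteq\frac1{D_n},\qquad
\Lambda_n(x)\doteq\frac{\Lambda(Tx)}T=\int_x^1K_n(z-x)f_n(z)\,dz .
\]
By Theorem~\ref{t:str}, $f_n$ is increasing and $f_n(1)=ef_n(0)$. Since $\Lambda_n(0)=1$, we have $\frac1{4e}\le f_n\le e$. By Helly's theorem, along a subsequence $f_n\to\bar f\doteq1/\bar D$ pointwise, $m_n\rightharpoonup\bar m$, and $b/T\to\bar b$. Then $\Lambda_n$ converges uniformly to
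\[
\bar\Lambda(x)=\int_x^1k(z-x)\bar f(z)\,dz .
\]
This function is continuous and non-increasing, equals $1$ on $[0,\bar b]$, and vanishes at $x=1$. Hence $\bar b<1$. Clearly $\supp\bar m\subseteq[0,\bar b]$. Testing $D_n=K_n*m_n$ against continuous functions gives $\bar D=k*\bar m$ a.e. Since $k*k\equiv\pi$, the distribution function of $\bar m$ is
\begin{equation}\label{Mbar}
\bar M=\frac1\pi\,k*\bar D .
\end{equation}
As $\bar D$ is bounded, $\bar m$ has no atoms. In particular $m_0\to0$.

\step3 The limit problem has a reflection symmetry. Let $\hat m$ be the probability measure with distribution function $\hat M(x)\doteq\bar\Lambda(1-x)$, and set $\hat D\doteq k*\hat m$. Then
\[
k*\hat D=\pi\hat M=k*\big(\pi\bar f(1-\cdot)\big).
\]
Convolution with $k$ is injective, hence $\hat D(x)=\pi\bar f(1-x)$ a.e. By (\ref{Mbar}),
\[
\hat\Lambda(x)\doteq\int_x^1\frac{k(z-x)}{\hat D(z)}\,dz=\bar M(1-x)\le1 .
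\]
Since also $\bar\Lambda\le1$, the computation (\ref{uniq}) gives $\hat D=\bar D$ a.e. Therefore
\begin{equation}\label{sym}
\bar D(x)\bar D(1-x)=\pi\quad\hbox{a.e.},\qquad\qquad\bar M(x)=\bar\Lambda(1-x).
\end{equation}

\step4 Let $b'\doteq\max\supp\bar m\le\bar b$. On $]b',1]$ the function $\bar f$ coincides a.e.~with $g\doteq1/(k*\bar m)$, which is smooth and increasing. It is also concave, by (\ref{CS}), because $kk''\ge2(k')^2$. For $b'<x<1$, differentiating $\bar\Lambda(x)=\int_0^{1-x}k(s)g(x+s)\,ds$ twice we obtain
\[
\bar\Lambda''(x)=k'(1-x)g(1)-k(1-x)g'(1)+\int_0^{1-x}k(s)g''(x+s)\,ds<0 .
\]
Hence $\bar b=b'$ and $\{\bar\Lambda=1\}=[0,b']$. On the other hand $\{\bar M=1\}=[b',1]$. By (\ref{sym}), $\bar b=1/2$.

\step5 It remains to compute $\bar D$. For $s<\frac12<x$ one has the elementary identity
\[
k(x-s)=\frac1\pi\int_s^{1/2}\Big(\frac{x-1/2}{1/2-z}\Big)^{1/2}\,\frac{k(z-s)}{x-z}\,dz .
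\]
We integrate it with respect to $d\bar m(s)$, and write $\bar D(x)=\sqrt\pi\,\bar E(2x-1)$. By (\ref{sym}), $\bar E(-\eta)=1/\bar E(\eta)$ a.e. Thus $\bar E(\xi)=\Phi(\xi)$ for a.e.~$\xi\in\,]0,1[$, where
\begin{equation}\label{Ch}
\Phi(\zeta)\doteq\frac{\sqrt\zeta}\pi\int_0^1\frac{\psi(\eta)}{\zeta+\eta}\,d\eta,\qquad\qquad\psi(\eta)\doteq\frac1{\sqrt\eta\,\bar E(\eta)} .
\end{equation}
This is a singular form of Chandrasekhar's $H$-equation, and we solve it by the classical factorization method \cite{Ch}. The function $\Phi$ is holomorphic outside $]-\infty,0]$. For real $\omega\ne0$,
\[
\operatorname{Re}\frac1{(\eta+i\omega)(\eta'-i\omega)}=\frac1{\eta+\eta'}\Big(\frac\eta{\eta^2+\omega^2}+\frac{\eta'}{\eta'^2+\omega^2}\Big).
\]
Moreover, the equation $\bar E=\Phi$ says that $\psi(\eta)\int_0^1\frac{\psi(\eta')}{\eta+\eta'}\,d\eta'=\pi/\eta$. By Tonelli's theorem,
\begin{equation}\label{mod}
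|\Phi(i\omega)|^2=\frac{2|\omega|}\pi\int_0^1\frac{d\eta}{\eta^2+\omega^2}=\frac2\pi\arctan\frac1{|\omega|}.
\end{equation}

\step6 Let $\operatorname{Re}\zeta\ge0$, $\zeta\ne0$. The values of the integrand in (\ref{Ch}) lie in a single quadrant, and $\bar E$ is bounded above and below by positive constants. Hence $|\Phi(\zeta)|$ is comparable to
\[
\sqrt{|\zeta|}\int_0^1\frac{d\eta}{\sqrt\eta\,(|\zeta|+\eta)}=2\arctan|\zeta|^{-1/2},
\]
and thus to $|1+\zeta|^{-1/2}$. In the right half plane, $\ln|\Phi|$ therefore differs from $-\frac12\ln|1+\zeta|$ by a bounded harmonic function. It follows that $\ln|\Phi|$ is the Poisson integral of its boundary values. By (\ref{mod}), $\Phi=E$ on $]0,1]$.

Since $E(-\xi)=1/E(\xi)$, we have $\bar E=E$ a.e. Equality holds everywhere in $]-1,1[$, because $\bar E$ is monotone and $E$ is continuous. The limit does not depend on the subsequence, and (\ref{lim2}) follows from (\ref{Mbar}). The last limit in (\ref{lim1}) follows from $h^-/h^+=\int_{b/T}^1f_n\big/\int_0^1f_n$. \eop

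As a check, the substitution $\omega=\cot(\pi s/2)$ in (\ref{E}) gives $\ln E(1)=\frac12\int_0^1\ln s\,ds=-\frac12$. Hence $E(-1)/E(1)=e$, in agreement with (\ref{elaw}).

\section{Concluding remarks}

The results admit a simple reading. Every optimal stem ends perpendicularly to the light rays. Under a high sun the tips are almost horizontal, and a uniform population packs many leaves into a thin top layer. Competition tolerates this only up to a point. By Theorems~\ref{t:thr} and~\ref{t:str}, for all values of the parameters,
\[
\frac{\hbox{density of foliage at the top}}{\hbox{density of foliage at the ground}}
~=~\min\Big\{e,\ \frac{\sin\Theta(\rho\kappa\ell)}{\sin\theta_0}\Big\}.
\]
Once the value $e$ is reached, some stems bend earlier and end lower. They stand in deeper shade but face the sun better, and collect exactly as much light as the tallest ones.

Several questions remain. We have not shown that the canopy fraction $m_0$ decreases monotonically with the density. The particular form of $G$ enters Sections 4 to 6 only through Section~3, so it is natural to ask for which distributions of diffuse light the concavity in Lemma~\ref{l:K} persists, and whether separate layers can form when it fails. Finally, in the second model of \cite{BGRR} the length and the thickness of the stems are also optimized. Our reduction to a single convolution kernel does not apply there, and we do not know if a principle such as (MP) holds.

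\end{document}
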